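# Optimal Maximal Leakage-Distortion Tradeoff Beyond Hamming Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a maximal leakage constraint and Hamming distortion, Saeidian, Cervia, Oechtering and Skoglund showed that it is optimal to rank the symbols and disclose the top ones. We determine for which distortion measures this theorem, and each of two weaker forms of it, holds. The answer depends on the Delaunay graphs of the measure. Mixtures of quantizers are optimal for all losses that order the outputs in the same way if and only if these graphs are bipartite. The tradeoff interpolates between consecutive codebook sizes if and only if, in addition, all degrees are at most two. One ranking serves every privacy budget if and only if all degrees are at most one, and then the tradeoff has a closed form. We also obtain the exact tradeoff for real-valued data under squared error, correct the earlier formula for a set of priors, and allow a simultaneous local differential privacy constraint.

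## I. Introduction

When is coarsening the best way to protect data? A curator can replace a diagnosis by a representative of its category, or round a salary to one of a few values. Such a release is easy to implement and to audit. However, a general privacy mechanism may randomize each record separately, and it is not clear when this freedom improves utility.

We study this question with maximal leakage [2] as the privacy measure. Maximal leakage bounds the factor by which a release improves an adversary's chance of guessing any function of the data. Privacy-utility tradeoffs have also been studied under local differential privacy [3], [4], maximal $\alpha$-leakage [5], and pointwise maximal leakage [6].

The closest previous work is that of Saeidian et al. [1]. Write the privacy budget as $e^\gamma=k+\theta$, with $k$ an integer and $0\le\theta<1$. They show that the smallest expected Hamming distortion under a known prior $\pi$ is

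$$1-\big(\pi_{[1]}+\dots+\pi_{[k]}+\theta\pi_{[k+1]}\big),\tag{1}$$

where $\pi_{[j]}$ is the $j$th largest probability. Wu, Wagner and Suh [7] treat a different family, the staircase nondecreasing costs, and show that a mixture of two deterministic mechanisms is optimal. Neither result contains the other. We consider three problems:

- For a known prior, which distortion measures admit a solution like (1)?
- What is the smallest worst-case distortion over a set of priors?
- Which mechanisms suffice for all priors and losses at once?

Our main result, Theorem 10, answers the first question by three necessary and sufficient conditions.

| Delaunay graphs | Optimal mechanism | Examples |
|---|---|---|
| Bipartite | Mixture of two quantizers | Tree metrics |
| Bipartite, degrees at most 2 | Mixture of the best quantizers of sizes $k$ and $k+1$ | Ordered data, the costs of [7] |
| Degrees at most 1 | The top $k$ or $k+1$ symbols of one ranking | Ultrametrics, Hamming distortion |

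Several ingredients are known. The design problem is a linear program [7], namely the relaxation of the $k$-median problem. Sufficiency in the first row is an application of Berge's theorem on balanced matrices [8], [9], and related arguments are classical for facility location on trees [10]. Integrality and concavity results for interval structures appear in work on committee elections [11]–[13]. Nested optimal *deterministic* clusterings of ultrametrics are found in [14], [15]. To our knowledge, the three characterizations are new. In particular, the degree-two criterion covers cases where total unimodularity, the tool of [11], fails.

Section II collects definitions. Sections III, IV and V treat the three problems in turn, and Section VI concludes.

## II. Preliminaries and Notation

### A. Maximal Leakage

Except in Section III-C, the data $X$ and the release $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$, with $|\mathcal Y|=m$, and priors have full support. A mechanism is a row-stochastic matrix $P=[p_{xy}]$. By [2, Thm. 1], its maximal leakage is

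$$\mathcal L(P)=\log\sum_y\max_x p_{xy}.$$

For $\gamma\ge0$, let $\mathcal S_\gamma=\{P:\mathcal L(P)\le\gamma\}$. Throughout, $k=\lfloor e^\gamma\rfloor$ and $\theta=e^\gamma-k$.

### B. Distortion Measures and Quantizers

**Definition 1.** Let $d:\mathcal X\times\mathcal Y\to\mathbb R$ be a distortion measure. A *ball* around $x$ is a nonempty set $\{y:d(x,y)\le r\}$. We write $\mathcal B_x$ for the balls around $x$, and $\mathcal B=\bigcup_x\mathcal B_x$. A loss $\ell$ is *consistent* with $d$ if $\ell(x,y)=\phi_x(d(x,y))$ for nondecreasing functions $\phi_x$.

For example, $d$ itself and the excess-distortion losses $\mathbb 1(d>r)$ are consistent. Taking increments of $\phi_x$ shows that the consistent losses are exactly the functions

$$\ell(x,y)=c_x+\sum_{B\in\mathcal B_x}w_{x,B}\,\mathbb 1(y\notin B),\qquad w_{x,B}\ge0,\quad w_{x,\mathcal Y}=0.\tag{2}$$

Given a prior $\pi$, put $c=\sum_x\pi_xc_x$ and $w_B=\sum_{x:B\in\mathcal B_x}\pi_xw_{x,B}$. Since $\pi$ has full support, every choice of nonnegative weights on $\mathcal B\setminus\{\mathcal Y\}$ arises from some consistent loss.

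Suppose $y'\ne y$ and $d(x,y')\le d(x,y)$ for all $x$. Replacing $y$ by $y'$ increases neither the leakage nor any consistent loss, so $y$ can be deleted. We call $d$ *irredundant* if no such pair remains. We call it *proper* if every singleton is a ball. Metrics on $\mathcal X=\mathcal Y$ are proper, and proper measures are irredundant.

For a nonempty codebook $S\subseteq\mathcal Y$, the *quantizer* $f_S$ maps $x$ to a $d$-nearest element of $S$, with a fixed rule for ties. Let

$$K(S)=\sum_x\pi_x\min_{y\in S}\ell(x,y),\qquad K_j=\min_{1\le|S|\le j}K(S).$$

A *random quantizer* draws $S$ independently of $X$ and releases $f_S(X)$. Under any input, a pair $(S,y)$ has probability at most $\Pr[S]$, and it occurs only if $y\in S$. Hence the leakage is at most $\log\mathbb E|S|$, even if $S$ is published.

### C. Vector Notations

For $z\in\mathbb R^{\mathcal Y}$ and $B\subseteq\mathcal Y$, let $z(B)=\sum_{y\in B}z_y$. The $j$th largest entry of $z$ is $z_{[j]}$, with $z_{[j]}=0$ for $j>m$. The indicator vector of $S$ is $\mathbf 1_S$, and $t^+=\max\{t,0\}$.

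### D. Delaunay Graphs and Balanced Matrices

**Definition 2.** For $J\subseteq\mathcal Y$, the *Delaunay graph* $G_J$ has vertex set $J$. Its edges are the two-element sets of the form $B\cap J$ with $B\in\mathcal B$.

Thus, two outputs are adjacent when some input strictly prefers both of them to the rest of $J$. The name is borrowed from geometric hypergraph coloring. A $0/1$ matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in every row and column.

**Lemma 3.** (i) All Delaunay graphs have degrees at most one if and only if any two balls are nested or disjoint. (ii) All Delaunay graphs are bipartite if and only if the incidence matrix of balls versus outputs is balanced.

*Proof:* (i) Two edges with a common vertex come from intersecting balls that are not nested. Conversely, given such balls $B$ and $B'$, let $J$ contain one point from each of $B\cap B'$, $B\setminus B'$ and $B'\setminus B$. The first point has degree two in $G_J$.

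(ii) A forbidden submatrix with column set $J$ describes a 2-regular multigraph on an odd number of vertices. One of its cycles is odd, and that cycle lies in $G_J$. Conversely, the vertices of an odd cycle and the balls defining its edges form a forbidden submatrix. ∎

**Lemma 4** (Berge [8]; see also [9])**.** If $A$ is balanced, then every vertex of $\{v\ge0:Av=\mathbf 1\}$ is integral.

## III. Known Prior Distribution

Fix a prior $\pi$ and a consistent loss $\ell$. We want to find

$$D_{\min}(\gamma,\pi)=\min_{P\in\mathcal S_\gamma}\mathbb E_{P,\pi}[\ell(X,Y)].$$

We start from a covering form of the linear program in [7]. For $z\in[0,1]^{\mathcal Y}$, let

$$F(z)=c+\sum_{B\in\mathcal B}w_B\,(1-z(B))^+.$$

By (2), $F(\mathbf 1_S)=K(S)$ for nonempty $S$.

**Lemma 5.** $D_{\min}(\gamma,\pi)=\min\{F(z):z\in[0,1]^{\mathcal Y},\ 1\le z(\mathcal Y)\le e^\gamma\}$.

*Proof: Lower bound:* For $P\in\mathcal S_\gamma$, the vector $z_y=\max_xp_{xy}$ is feasible, and

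$$P(B\mid x)\le\min\{1,z(B)\}\quad\text{for all }x\text{ and }B.\tag{3}$$

By (2), the expected loss of $P$ is at least $F(z)$.

*Upper bound:* Let $z$ be feasible. For each $x$, visit the outputs in order of increasing $d(x,\cdot)$. Give each output $y$ the smaller of $z_y$ and the probability still unassigned. Then $p_{xy}\le z_y$, so $P\in\mathcal S_\gamma$. Also, (3) is an equality for $B\in\mathcal B_x$, so the expected loss is $F(z)$. ∎

### A. Hierarchical Distortion Measures

Suppose any two balls are nested or disjoint. Add any missing singletons to $\mathcal B$, with weight zero. The resulting sets form a tree under inclusion, with root $\mathcal Y$ and the singletons as leaves. Define

$$h(B)=w_B+\max\{h(B'):B'\text{ is a child of }B\},$$

where the maximum is zero at a leaf. At each internal node, mark one child attaining the maximum. Following marked children from $B$ leads to an output $y(B)\in B$. The *score* of $y$ is

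$$s_y=\sum_{B:\,y(B)=y}w_B.$$

Let $S_j$ consist of the first $\min\{j,m\}$ outputs in a fixed order of decreasing score.

**Theorem 6.** If any two balls are nested or disjoint, then

$$D_{\min}(\gamma,\pi)=c+\sum_{j>k}s_{[j]}-\theta s_{[k+1]}.\tag{4}$$

It is attained by using $S_k$ with probability $1-\theta$ and $S_{k+1}$ with probability $\theta$.

*Proof: Upper bound:* The set $S_j$ misses $B$ only if $y(B)\notin S_j$. Hence $K(S_j)\le c+\sum_{i>j}s_{[i]}$. The stated mixture therefore has loss at most (4), and its mean codebook size is at most $e^\gamma$.

*Lower bound:* Put $\tau=s_{[k+1]}$ and

$$\alpha_B=\min\{h(B),\tau\}-\min\{h(B)-w_B,\tau\}\in[0,w_B].$$

Let $\{y\}=B_1\subset\dots\subset B_r=\mathcal Y$ be the path from a leaf to the root. Then $h(B_1)-w_{B_1}=0$ and $h(B_i)-w_{B_i}\ge h(B_{i-1})$, with equality when $B_{i-1}$ is marked. The sets with $y(B)=y$ form an initial part of this path, and $h$ equals $s_y$ at the last of them. Telescoping gives

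$$\sum_{B\ni y}\alpha_B\le\tau,\qquad\sum_{B:\,y(B)=y}\alpha_B=\min\{s_y,\tau\}.$$

Thus, every feasible $z$ in Lemma 5 satisfies

$$F(z)-c\ \ge\ \sum_B\alpha_B(1-z(B))\ \ge\ \sum_y\min\{s_y,\tau\}-\tau e^\gamma\ =\ \sum_{j>k}s_{[j]}-\theta\tau.\qquad∎$$

For Hamming distortion, $c=0$ and $s_y=\pi_y$, so (4) is (1). In general, the ranking differs from that of the prior.

**Example 7.** Split four symbols into the groups $\{1,2\}$ and $\{3,4\}$. Let an error cost 1 within a group and 3 between groups, and let $\pi=(0.4,0.3,0.2,0.1)$. The groups have weights $1.4$ and $0.6$, so $s=(1.8,0.3,0.8,0.1)$. At $e^\gamma=2.5$, the optimum is $0.25$. Symbols 1 and 3 are always disclosed, and symbol 2 is disclosed half of the time.

### B. General Distortion Measures

We separate the conclusion of Theorem 6 into three properties, each implying the previous one.

**Definition 8.** A pair $(\pi,\ell)$ has

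- the *mixing property* if, for every $\gamma$, some random quantizer with $\mathbb E|S|\le e^\gamma$ is optimal;
- the *interpolation property* if $D_{\min}(\gamma,\pi)=(1-\theta)K_k+\theta K_{k+1}$ for every $\gamma$;
- the *ranking property* if there is an ordering of $\mathcal Y$ whose initial segments $S_j$ satisfy $D_{\min}(\gamma,\pi)=(1-\theta)K(S_k)+\theta K(S_{k+1})$ for every $\gamma$.

The mixing property says that $D_{\min}$, as a function of $e^\gamma$, is the lower convex envelope of the points $(j,K_j)$. Two codebooks then suffice.

The next lemma turns a fractional solution into a random codebook. Its last step is in the spirit of Chvátal's description of adjacent vertices of stable set polytopes [16].

**Lemma 9.** Suppose all Delaunay graphs are bipartite. Let $z\in[0,1]^{\mathcal Y}$ and $M=z(\mathcal Y)\ge1$. There is a random nonempty set $S$ such that

$$\Pr[y\in S]=z_y,\qquad\Pr[S\cap B\ne\emptyset]=\min\{1,z(B)\}\tag{5}$$

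for all $y\in\mathcal Y$ and $B\in\mathcal B$. If all degrees are also at most two, we can require $|S|\in\{\lfloor M\rfloor,\lceil M\rceil\}$.

*Proof:* Let $C$ be the polytope of vectors $u\in[0,1]^{\mathcal Y}$ with $u(B)\ge1$ for the balls satisfying $z(B)\ge1$, and $u(B)\le1$ for all other balls. It contains $z$.

*Vertices:* Suppose a vertex $u$ of $C$ has a nonempty set $J$ of fractional coordinates. Let $A$ be the incidence submatrix with columns $J$ whose rows are the balls that meet $J$ and satisfy $u(B)=1$. These balls contain no coordinate equal to one, so $Au_J=\mathbf 1$. The kernel of $A$ is trivial, since otherwise $u$ could be moved in two opposite directions within $C$. Thus $u_J$ is the only point of $\{v\ge0:Av=\mathbf 1\}$. By Lemmas 3 and 4 it is integral, a contradiction.

Now write $z$ in any way as a convex combination of vertices $\mathbf 1_S$ of $C$. If $z(B)\ge1$, every such $S$ meets $B$. Taking $B=\mathcal Y$ shows that $S\neq\emptyset$. If $z(B)<1$, then $|S\cap B|\le1$, so $\Pr[S\cap B\ne\emptyset]=\mathbb E|S\cap B|=z(B)$. This proves (5).

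*Edges:* Assume that all degrees are at most two. Let $\mathbf 1_S$ and $\mathbf 1_T$ be the ends of an edge of $C$. Let $u$ be its midpoint and $J=S\triangle T$, so that $u=1/2$ on $J$ and $u$ is integral elsewhere.

Consider a ball $B$ that meets $J$ and has $u(B)=1$. It contains exactly two points of $J$, so $B\cap J$ is an edge of $G_J$. Its constraint is tight at the midpoint, and hence at both ends. Therefore one of these points is in $S\setminus T$ and the other is in $T\setminus S$. Let $H$ be the graph on $J$ formed by these pairs.

For each component of $H$, the restriction of $\mathbf 1_S-\mathbf 1_T$ to that component preserves every constraint that is tight at $u$. These vectors are linearly independent, while the smallest face of $C$ containing $u$ has dimension one. Hence $H$ is connected. As a subgraph of $G_J$, it is then a single vertex, a path or a cycle. Its vertices alternate between $S\setminus T$ and $T\setminus S$, so $|S|$ and $|T|$ differ by at most one.

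Finally, $z$ is a convex combination of vertices of the slice $C\cap\{u(\mathcal Y)=M\}$. Each of these is a vertex of $C$ or lies inside an edge of $C$. It is thus a mixture of at most two sets whose sizes differ by at most one and have mean $M$. These sizes lie in $\{\lfloor M\rfloor,\lceil M\rceil\}$. ∎

A *restriction* of $d$ is obtained by allowing only a nonempty subset of the outputs.

**Theorem 10.** Let $d$ be irredundant and fix a prior $\pi$. Each property below holds for every restriction of $d$ and every loss consistent with that restriction if and only if the corresponding condition holds:

(a) *mixing:* all Delaunay graphs of $d$ are bipartite;

(b) *interpolation:* all Delaunay graphs of $d$ are bipartite and have degrees at most two;

(c) *ranking:* all Delaunay graphs of $d$ have degrees at most one.

If $d$ is proper, the equivalences also hold without reference to restrictions. Sufficiency does not require irredundancy.

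*Proof: Sufficiency:* The conditions pass to restrictions, so it is enough to treat $d$ itself. Let $z$ be optimal in Lemma 5. Since $F$ is nonincreasing in each coordinate, we may take $z(\mathcal Y)=\min\{e^\gamma,m\}$. Lemma 9 gives a random codebook with $\mathbb E|S|\le e^\gamma$ and $\mathbb EK(S)=F(z)$. This proves (a).

In (b), the case $e^\gamma\ge m$ is immediate. Otherwise, we may take $|S|=k+1$ with probability $\theta$ and $|S|=k$ with probability $1-\theta$. Hence $D_{\min}\ge(1-\theta)K_k+\theta K_{k+1}$. Mixing the best codebooks of these two sizes gives equality. Part (c) follows from Lemma 3 and Theorem 6.

*Necessity:* If a Delaunay graph contains an odd cycle, let $H$ be that cycle. Otherwise, a violation of (b) or (c) gives a star $H$ with three or two leaves, respectively. Let $J$ and $E$ be the vertex and edge sets of $H$, and let $\deg$ denote degree in $H$. For each $e\in E$, choose a ball $B_e$ with $B_e\cap J=e$.

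If $d$ is proper, keep all outputs and set $\lambda=|E|+1$. If it is not, restrict the outputs to $J$, so that now $\mathcal Y=J$, and set $\lambda=\frac12\max_y\deg(y)$. In both cases, take $c=0$ and the weights

$$w_{B_e}=1\quad(e\in E),\qquad w_{\{y\}}=\lambda-\tfrac12\deg(y)\quad(y\in J),$$

with all other weights zero.

We must check that each singleton of positive weight is a ball. This is clear for proper $d$. In the restricted case, only the leaves of a star have positive weight. Let $y$ be a leaf and $y_0$ the center. By irredundancy, some ball contains $y$ but not $y_0$. If it contained another leaf $y'$, then $G_{\{y_0,y,y'\}}$ would be a triangle, which has been excluded. Hence $\{y\}$ is a ball of the restriction.

Let $W$ be the total weight. We have $\min\{1,t\}-t/2=(1-|t-1|)/2$. Thus, for $z$ supported on $J$,

$$F(z)=W-\lambda z(J)-\frac{|E|}2+\frac12\sum_{e\in E}|z(e)-1|.$$

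In the proper case, each unit of mass outside $J$ lowers $F$ by at most $|E|<\lambda$. In both cases, therefore,

$$F(z)\ge W-\frac{|E|}2-\lambda z(\mathcal Y),\tag{6}$$

with equality if and only if $z$ is supported on $J$ and $z(e)=1$ for all $e\in E$. Call such a vector *tight*.

Suppose a tight vector has mass $M\ge1$. By Lemma 5 and (6), it is optimal at $e^\gamma=M$. Moreover, an optimal random quantizer with $\mathbb E|S|\le M$ must have $\mathbb E|S|=M$ and use only sets with $\mathbf 1_S$ tight. These are the subsets of $J$ containing exactly one end of each edge. The three cases now follow.

- *Odd cycle.* The vector $\frac12\mathbf 1_J$ is tight, but no set is. Mixing fails, and so do the two stronger properties.
- *Star with three leaves.* The vector $\frac12\mathbf 1_J$ is tight and has mass 2, while the tight sets have sizes 1 and 3. Hence $K_2>D_{\min}(\log2,\pi)$, and interpolation fails.
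- *Star with two leaves.* The center is the unique optimal codebook of size 1, and the pair of leaves is the unique optimal codebook of size 2. They are not nested, so ranking fails. ∎

The necessity proof varies the loss. For the ranking property of a metric, it is enough to vary the prior.

**Proposition 11.** Let $d$ be a metric on $\mathcal X=\mathcal Y$. The pair $(\pi,d)$ has the ranking property for every prior if and only if $d$ is an ultrametric.

*Proof:* Balls of an ultrametric are nested or disjoint, so Theorem 6 applies. If $d$ is not an ultrametric, there are points with $d(a,a')>\max\{d(a,b),d(b,a')\}$. Give $a,b,a'$ the unnormalized masses $1,1-\eta,1$, where $0<\eta<1$. Put $\delta=\min\{d(a,b),d(b,a')\}$.

The codebook $\{a,a'\}$ costs $(1-\eta)\delta$. Any codebook $S$ of size at most two maps two of the three points to the same output $v$. If these are $a$ and $a'$, its cost is at least $d(a,a')>\delta$. If they are $a$ and $b$, the triangle inequality bounds its cost below by

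$$(1-\eta)d(a,b)+\eta\,d(a,v)+\min_{y\in S}d(a',y).$$

This exceeds $(1-\eta)\delta$ unless $S=\{a,a'\}$. The remaining case is symmetric. Thus $\{a,a'\}$ is the unique best codebook of size two.

For small $\eta$, however, $\{b\}$ is strictly better than both $\{a\}$ and $\{a'\}$. These finitely many strict inequalities persist for a nearby prior of full support, and they rule out a ranking. ∎

**Example 12.**

(i) *Ordered data.* If the balls are intervals in some order on $\mathcal Y$, every edge of $G_J$ joins consecutive points of $J$. Hence interpolation holds.

(ii) *Trees.* For a tree with positive edge lengths, the incidence matrix of balls versus vertices is balanced [17], so mixing holds. A star with three leaves violates condition (b).

(iii) *Beyond total unimodularity.* Let $\mathcal Y=\{1,\dots,6\}$. Take one input for each singleton and for each of

$$\{1,2\},\ \{2,3\},\ \{3,4\},\ \{4,5\},\ \{2,3,4,6\},$$

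with distortion 0 on its set and 1 elsewhere. Distinct edges of a Delaunay graph come from incomparable balls. No point lies in three pairwise incomparable balls, and no pairwise incomparable family forms a cycle. So condition (b) holds. Yet the five displayed rows and the all-ones budget row have determinant $\pm2$.

(iv) *Two records.* Let $X$ be uniform on $\{0,1\}^2$ and let $d$ count differing bits. Then $G_{\{00,01,10\}}$ is a triangle. Releasing a uniform point within distance 1 of $X$ has $e^{\mathcal L}=4/3$ and distortion $2/3$. Since $(K_1,\dots,K_4)=(1,\frac12,\frac14,0)$, the best random quantizer at this budget has distortion $5/6$.

### C. Real-Valued Data

Interpolation extends to arbitrary real sources. We use the following part of [2, Thm. 7]. If $X$ and $Y$ are real and $\mathcal L(X\to Y)<\infty$, then $P_{XY}$ has a density $g$ with respect to $P_X\times P_Y$, and

$$e^{\mathcal L(X\to Y)}=\int\operatorname*{ess\,sup}_x g(x,y)\,P_Y(dy).$$

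**Proposition 13.** Let $X$ be a real random variable. Let $\ell:\mathbb R^2\to[0,\infty)$ be Borel, with every set $\{y:\ell(x,y)\le r\}$ an interval or empty. Define $K_j$ as an infimum over codebooks in $\mathbb R$, and assume $K_1<\infty$. Then

$$\inf\{\mathbb E\,\ell(X,Y):\mathcal L(X\to Y)\le\gamma\}=(1-\theta)K_k+\theta K_{k+1}.$$

*Proof: Upper bound:* Mix nearly optimal quantizers of sizes $k$ and $k+1$.

*Lower bound:* Put $\nu(dy)=\operatorname{ess\,sup}_xg(x,y)P_Y(dy)$. By Fubini's theorem, $P_{Y|X=x}\le\nu$ for almost every $x$. Add mass to $\nu$ until its total is $e^\gamma$. Its quantile function $\psi:(0,e^\gamma)\to\mathbb R$ is nondecreasing and maps Lebesgue measure to $\nu$.

We use systematic sampling [18]. Let $U$ be uniform on $(0,1)$ and independent of $X$, and put

$$S=\{\psi(U+j):j=0,1,\dots,\ U+j<e^\gamma\}.$$

Then $|S|\le k+1$ if $U<\theta$, and $|S|\le k$ otherwise. For an interval $I$, the set $\psi^{-1}(I)$ is an interval of length $\nu(I)$. Hence, for almost every $x$ and all intervals $I$,

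$$\Pr[S\cap I\ne\emptyset]=\min\{1,\nu(I)\}\ge\Pr[Y\in I\mid X=x].$$

Apply this to $I=\{y:\ell(x,y)\le r\}$, take complements, and integrate over $r$ and $x$. We get $\mathbb E\,\ell(X,Y)\ge\mathbb EK(S)\ge(1-\theta)K_k+\theta K_{k+1}$. ∎

For a standard Gaussian source under squared error, the exact tradeoff is therefore the polygon through the Lloyd–Max distortions [19]. Its values at $e^\gamma=1,2,3,4$ are $1$ and approximately $0.3634$, $0.1902$, $0.1175$.

## IV. A Set of Prior Distributions

Suppose now that the prior is only known to lie in a nonempty set $\Pi$. Let

$$D_{\min}(\gamma,\Pi)=\min_{P\in\mathcal S_\gamma}\sup_{\pi\in\Pi}\mathbb E_{P,\pi}[\ell(X,Y)],$$

and let $\overline\Pi$ be the closed convex hull of $\Pi$. For a prior on the boundary of the simplex, we define $D_{\min}(\gamma,\pi)$ using the same set $\mathcal S_\gamma$. Theorem 6 and the sufficiency part of Theorem 10 remain valid there, since their proofs do not use full support.

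**Theorem 14.** For every distortion measure and consistent loss,

$$D_{\min}(\gamma,\Pi)=\max_{\pi\in\overline\Pi}D_{\min}(\gamma,\pi).\tag{7}$$

Under condition (a) of Theorem 10, a random quantizer with $\mathbb E|S|\le e^\gamma$ is minimax. Under condition (b), and for $e^\gamma\le m$, it needs only the sizes $k$ and $k+1$. In particular, for Hamming distortion,

$$D_{\min}(\gamma,\Pi)=1-\min_{\pi\in\overline\Pi}\big(\pi_{[1]}+\dots+\pi_{[k]}+\theta\pi_{[k+1]}\big).\tag{8}$$

*Proof:* The expected loss is bilinear in $(P,\pi)$, so its supremum over $\Pi$ equals its maximum over $\overline\Pi$. Both $\mathcal S_\gamma$ and $\overline\Pi$ are compact and convex, and the minimax theorem gives (7). Equation (8) follows from Theorem 6.

Let $P$ be minimax. Increase the vector of its column maxima to some $z\in[0,1]^{\mathcal Y}$ of mass $\min\{e^\gamma,m\}$, and apply Lemma 9. By (2), (3) and (5), the resulting random quantizer has expected loss no larger than that of $P$ for every input. It is therefore minimax. ∎

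**Remark 15.** The theorem of [1, Sec. IV-C] states (8) with an infimum over $\Pi$ in place of the minimum over $\overline\Pi$. That value is correct for convex $\Pi$, but not in general. The argument there sorts each prior separately, whereas one mechanism must serve all of them.

To see the difference, take $n$ symbols and $e^\gamma<n$. Let $\Pi$ consist of the $n$ priors that put mass $1-\eta$ on one symbol and spread the rest evenly. The formula in [1] gives at most $\eta$. But $\overline\Pi$ contains the uniform distribution, so (8) gives $1-e^\gamma/n$. For small $\eta$, this example also contradicts the proposition in [1, Sec. IV-B].

## V. Ordering Privacy Mechanisms by Their Distortion Distributions

We say that $Q$ *dominates* $P$ if $Q(B\mid x)\ge P(B\mid x)$ for all $x$ and all $B\in\mathcal B_x$. By (2), $Q$ is then at least as good for every prior and every consistent loss. Only the balls enter this definition, so $d$ may take the value $+\infty$ in Theorem 16.

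We also allow a second privacy constraint. Let $0<\varepsilon\le\infty$ and $\beta=e^{-\varepsilon}$. A mechanism is $\varepsilon$-locally differentially private ($\varepsilon$-LDP) if $p_{xy}\ge\beta p_{x'y}$ for all $x,x',y$. This is no constraint when $\varepsilon=\infty$. Put $\kappa(t)=1-\beta+\beta t$ and

$$R_S(y\mid x)=\frac{\beta+(1-\beta)\mathbb 1(y=f_S(x))}{\kappa(|S|)},\qquad y\in S.$$

This mechanism quantizes to $S$ and then applies randomized response on $S$.

**Theorem 16.** Suppose all Delaunay graphs are bipartite. Every $\varepsilon$-LDP mechanism $P$ is dominated by a mixture of mechanisms $R_S$. Even with $S$ published, this mixture is $\varepsilon$-LDP and has maximal leakage at most $\mathcal L(P)$. If all degrees are at most two, two consecutive codebook sizes suffice.

*Proof:* We first split off an input-independent part, as in the blanket decomposition of [20]. Let $\mu_y=\max_xp_{xy}$ and $N=\mu(\mathcal Y)=e^{\mathcal L(P)}$. We have $p_{xy}\ge\beta\mu_y$, strictly at an entry attaining a positive column maximum. Summing that row gives $\beta N<1$. Hence

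$$p'_{xy}=\frac{p_{xy}-\beta\mu_y}{1-\beta N}$$

defines a mechanism. Its column maxima are $z_y=(1-\beta)\mu_y/(1-\beta N)$. With $M=z(\mathcal Y)$, we have $\kappa(M)=(1-\beta)/(1-\beta N)$, and so

$$p_{xy}=\frac{\beta z_y+(1-\beta)p'_{xy}}{\kappa(M)},\qquad N=\frac M{\kappa(M)}.$$

Let $\rho$ be the law of the codebook that Lemma 9 gives for $z$. Use $R_S$ with probability $\rho(S)\kappa(|S|)/\kappa(M)$. These probabilities sum to one, since $\kappa$ is affine and $\mathbb E_\rho|S|=M$. By (5), on input $x$ the mixture gives a ball $B\in\mathcal B_x$ the probability

$$\frac{\beta z(B)+(1-\beta)\min\{1,z(B)\}}{\kappa(M)}.$$

This is at least $P(B\mid x)$, by (3) applied to $P'$.

Each $R_S$ is $\varepsilon$-LDP, and its column maxima sum to at most $|S|/\kappa(|S|)$. With $S$ published, the mixture is therefore $\varepsilon$-LDP, and its column maxima sum to at most $\sum_S\rho(S)|S|/\kappa(M)=N$. The claim about sizes follows from Lemma 9. ∎

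**Corollary 17.** Suppose all Delaunay graphs are bipartite. For any prior and consistent loss, a single $R_S$ is optimal among all $\varepsilon$-LDP mechanisms. For any set of priors, a mixture of mechanisms $R_S$ is minimax among the $\varepsilon$-LDP mechanisms in $\mathcal S_\gamma$.

*Proof:* Apply Theorem 16 to an optimal mechanism. For the first claim, some component of the mixture does at least as well as the average. ∎

For finite output alphabets, the first claim extends the optimality of randomized response on bins [4] from the line to trees and all other balanced structures. The staircase costs of [7] have intervals as balls. So Theorem 16 with $\varepsilon=\infty$ recovers the two-mechanism theorem of [7], and shows in addition that the two codebook sizes can be taken consecutive.

## VI. Conclusions

We have identified the distortion measures to which the maximal leakage-distortion theorem of [1] extends. Its formula holds for all hierarchical measures once probabilities are replaced by scores, and among metrics a ranking exists for every prior only in the ultrametric case. Interpolation between consecutive quantizers is lost exactly when a Delaunay graph has an odd cycle or a vertex of degree three or more. Mixtures of quantizers cease to be optimal exactly when there is an odd cycle. The positive results on mixtures carry over to sets of priors, through the convex hull, and to an added local differential privacy constraint.

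The necessity statements of Theorem 10 range over all consistent losses, and also over restrictions when the measure is not proper. For one fixed numerical loss the conditions remain sufficient, but we have proved necessity only in the setting of Proposition 11.
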